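# A Short Convergence Proof for a Distributed Optimization Algorithm in the Predictive Control of Smart Grids

Claude

*Autonomous unpublished manuscript*

***Abstract*—Braun, Grüne, Kellett, Weller, and Worthmann introduced a hierarchical algorithm for scheduling residential batteries. They showed that, from any admissible initial schedule and with exactly solved subproblems, its cost converges to the centralized optimum. We prove this theorem with one identity and one chain of inequalities. The identity expresses the average of the local costs as a value of the global cost plus a variance. The proof uses no derivatives, optimality conditions, accumulation points, or continuity of minimizers, and it treats the optimized and the fixed step size together. Two supplements show that the schedules themselves converge and that, for the optimized step size, the cost error after $\ell$ iterations is $O(1/\ell)$, with a constant bounded in terms of the horizon and the charging rate limits alone.**

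***Index Terms*—Distributed Optimization, Jacobi Method, Model Predictive Control, Smart Grid**

## I. Introduction

A classical way to distribute an optimization problem is to let all agents minimize the common cost simultaneously, each over its own variables, and then to combine their proposals [1]. Methods of this Jacobi type include diagonal quadratic approximation [2], [3] and cooperative model predictive control (MPC) [4]. Convergence rates for fixed step sizes are given in [5], [6], and a regularized variant is studied in [7].

Braun et al. [8] proposed such a method for flattening the aggregate demand of households with batteries. In their algorithm a central entity combines the proposals by an exact line search. The cost is convex but in general not strictly convex. Their main result [8, Theorem IV.5] is that the cost converges to the optimal value of the centralized problem. Their proof establishes strict descent at nonoptimal points and extends it, by continuity of the local minimizers, to a neighborhood of an accumulation point.

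This paper gives a more direct proof. By the textbook bias–variance decomposition, the households jointly minimize the global cost of a damped step plus the variance of that step. Their step is therefore no worse than moving a small fraction $\tau$ of the way to an optimal schedule, up to a variance of order $\tau^2$. Since that move removes at least a fraction $\tau$ of the error, the theorem follows.

Comparison with a point on the segment to a minimizer is a known device. We take it from Nesterov [9] and the analysis of the Frank–Wolfe method [10], [11]. The closest earlier argument known to us is that of Park [6], who applies Nesterov's approach to parallel methods. Our contribution is to use the variance identity in place of the first-order estimates that precede this comparison.

Sections II and III describe the model and the optimization problem. Section IV contains the algorithm, the proof, the two supplements, and a comparison with earlier proofs. Section V concludes.

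## II. The Residential Energy System

The network in [8] consists of $\mathcal I$ residential energy systems (RESs). RES $i$ obeys

$$x_i(j+1)=x_i(j)+Tu_i(j),\qquad z_i(j)=w_i(j)+u_i(j), \tag{1}$$

$$0\le x_i(j+1)\le C_i,\qquad \underline u_i\le u_i(j)\le\overline u_i. \tag{2}$$

The variables are the stored energy $x_i$, the charging rate $u_i$, and the power $z_i$ drawn from the grid. The data are the net load $w_i$, the sampling time $T>0$, the capacity $C_i>0$, the rate limits $\underline u_i<0<\overline u_i$, and the initial charge $x_i(0)\in[0,C_i]$.

For a horizon $N$, let $D_i\subset\mathbb R^N$ be the set of profiles $z_i=(z_i(j))_{j=0}^{N-1}$ allowed by (1) and (2). This set is convex and compact, and it contains $w_i$. The admissible schedules form the product $D:=D_1\times\dots\times D_{\mathcal I}$.

Let $|\cdot|$ denote the Euclidean norm. For $a,b\in(\mathbb R^N)^{\mathcal I}$ we write

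$$\Pi a:=\frac1{\mathcal I}\sum_{i=1}^{\mathcal I}a_i,\qquad \langle a,b\rangle:=\frac1{\mathcal I}\sum_{i=1}^{\mathcal I}a_i^Tb_i,\qquad \|a\|^2:=\langle a,a\rangle,$$

$$\operatorname{Var}(a):=\frac1{\mathcal I}\sum_{i=1}^{\mathcal I}|a_i-\Pi a|^2=\|a\|^2-|\Pi a|^2 .$$

For all $y,z\in D$, the rate limits give

$$\operatorname{Var}(y-z)\le\|y-z\|^2\le K:=\frac N{\mathcal I}\sum_{i=1}^{\mathcal I}(\overline u_i-\underline u_i)^2. \tag{3}$$

## III. The Model Predictive Control Problem

The theorem concerns the problem solved at one sampling instant, which we take to be time $0$.

### A. The Centralized Cost

Let $\bar\zeta$ be the mean of $w_i(j)$ over all RESs and over the horizon, and put $c:=(\bar\zeta,\dots,\bar\zeta)^T\in\mathbb R^N$. Centralized MPC computes

$$V^\sharp:=\min_{z\in D}V(z),\qquad V(z):=|c-\Pi z|^2. \tag{4}$$

The function $V$ is convex and continuous. We denote by $z^\sharp$ any minimizer of (4).

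### B. The Local Costs

If RES $i$ alone changes its profile from $z_i$ to $y_i$, the cost becomes

$$v_i(y_i;z):=\Big|c-\Pi z-\frac{y_i-z_i}{\mathcal I}\Big|^2. \tag{5}$$

This is the local objective in [8, (12)].

## IV. Distributed Computation of the Centralized Optimum

### A. The Distributed Optimization Algorithm

**Algorithm 1** (Braun et al. [8]). Given $z^0\in D$, repeat for $\ell=0,1,2,\dots$:

- **RES $i$**, $i=1,\dots,\mathcal I$: Compute the minimizer $z_i^{\star\ell}$ of $v_i(\cdot\,;z^\ell)$ over $D_i$.
- **Central entity:** Choose $\theta^\ell\in[0,1]$ to minimize $V\big(z^\ell+\theta(z^{\star\ell}-z^\ell)\big)$, and set
$$z^{\ell+1}:=z^\ell+\theta^\ell(z^{\star\ell}-z^\ell).$$

We write $V^\ell:=V(z^\ell)$. We call the rule above the *optimized step size*. As in [8], we also allow the *fixed step size* $\theta^\ell=1/\mathcal I$. In both cases the iterates stay in the convex set $D$.

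The stopping test of [8] is omitted because we study the limit $\ell\to\infty$. The first pass in [8] only combines admissible initial guesses. Its output is our $z^0$, so the two sequences agree up to a shift of index.

### B. Convergence of Algorithm 1

**Lemma IV.1.** *For all $z,h\in(\mathbb R^N)^{\mathcal I}$,*

$$\frac1{\mathcal I}\sum_{i=1}^{\mathcal I}v_i(z_i+\mathcal Ih_i;z)=V(z+h)+\operatorname{Var}(h). \tag{6}$$

*Proof:* By (5), the $i$-th summand is $\big|\big(c-\Pi(z+h)\big)-(h_i-\Pi h)\big|^2$. Expand the square and average. The cross terms cancel because $\sum_i(h_i-\Pi h)=0$. ■

The following is [8, Theorem IV.5], together with the existence of the limit.

**Theorem IV.2.** *For every $z^0\in D$ and either step size, the sequence $(V^\ell)$ is nonincreasing and converges to $V^\sharp$.*

*Proof:* Fix $\ell$ and $\tau\in[0,1/\mathcal I]$. Put $z:=z^\ell$, $h:=(z^{\star\ell}-z)/\mathcal I$, and $d:=z^\sharp-z$. RES $i$ chose $z_i+\mathcal Ih_i$ as its minimizer, while $z_i+\mathcal I\tau d_i$ was also available, since it lies between $z_i$ and $z_i^\sharp$. Hence

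$$\begin{aligned}
V^{\ell+1}&\le V(z+h)+\operatorname{Var}(h)\\
&\le V(z+\tau d)+\operatorname{Var}(\tau d)\\
&\le(1-\tau)V^\ell+\tau V^\sharp+\tau^2K .
\end{aligned} \tag{7}$$

The first line holds because the step size $1/\mathcal I$ leads to $z+h$ and variances are nonnegative. The second is the average of the $\mathcal I$ local comparisons, rewritten by (6). The third uses the convexity of $V$ and (3).

With $\tau=0$, (7) shows that $(V^\ell)$ is nonincreasing, so it has a limit $V^\star\ge V^\sharp$. With $\tau>0$, letting $\ell\to\infty$ in (7) gives $V^\star\le V^\sharp+\tau K$. Since $\tau$ can be arbitrarily small, $V^\star=V^\sharp$. ■

This completes the proof of the main theorem. The battery model entered only through the fact that the sets $D_i$ are nonempty, convex, and compact, since any finite bound $K$ in (3) would do.

### C. Further Properties of Algorithm 1

The next two results go beyond [8] and are not needed for Theorem IV.2. For fixed $\ell$ we keep the notation $z,d$ and put

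$$r:=c-\Pi z,\qquad s:=z^{\star\ell}-z,\qquad e_\ell:=V^\ell-V^\sharp .$$

Expanding (4) gives, for every $a$,

$$V(z+a)=V^\ell-2r^T\Pi a+|\Pi a|^2. \tag{8}$$

The choice $a=d$ shows that $2r^T\Pi d\ge e_\ell\ge0$. Expanding (5) and averaging over $i$ shows that $s$ minimizes

$$q(a):=\|a\|^2/\mathcal I-2r^T\Pi a\qquad\text{over } a\in D-z. \tag{9}$$

**Theorem IV.3.** *For every $z^0\in D$ and the optimized step size,*

$$V^\ell-V^\sharp\le\frac{4K}{\ell+3}\qquad\text{for all }\ell\ge1 .$$

*Proof:* By (9) and (3), $q(s)\le q(d)\le K/\mathcal I-e_\ell$. For $\tau\in[1/\mathcal I,1]$, (8) and $|\Pi s|^2\le\|s\|^2\le K$ then give

$$V^{\ell+1}\le V(z+\tau s)\le V^\ell+\tau q(s)+\tau\Big(\tau-\frac1{\mathcal I}\Big)\|s\|^2\le V^\ell-\tau e_\ell+\tau^2K .$$

Together with (7), this proves $e_{\ell+1}\le(1-\tau)e_\ell+\tau^2K$ for all $\tau\in[0,1]$.

We finish with the usual Frank–Wolfe induction (see, e.g., [11]). The choice $\tau=1$ gives $e_1\le K$. If $e_\ell\le4K/m$ with $m=\ell+3$, then $\tau=2/m$ gives $e_{\ell+1}\le4K(m-1)/m^2\le4K/(m+1)$. ■

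Note that $K\le N\max_i(\overline u_i-\underline u_i)^2$. For a fixed horizon and uniformly bounded rate limits, the number of optimized steps needed to reach a given accuracy in the cost is therefore bounded independently of $\mathcal I$. The dependence on $\mathcal I$ was examined numerically in [8, Section V].

It is shown in [8] that $\Pi z^\ell$ converges and that $z^{\ell+1}-z^\ell\to0$, while convergence of $z^\ell$ is left open. We obtain it from a potential function of the kind used for the fixed step size in [5]. For a related result on projected gradient methods with an Armijo search, see [12].

**Theorem IV.4.** *For every $z^0\in D$ and either step size, $(z^\ell)$ converges to a minimizer of (4).*

*Proof:* Put $\theta:=\theta^\ell$ and $g:=r^T\Pi s$. The first-order condition for (9) reads $\langle s,a-s\rangle\ge\mathcal I\,(r^T\Pi a-g)$ for all $a\in D-z$. Taking $a=0$ and $a=d$ yields

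$$\|s\|^2\le\mathcal Ig,\qquad \langle s,d\rangle\ge\|s\|^2-\mathcal Ig. \tag{10}$$

We claim that $\theta^2|\Pi s|^2\le\theta g$. For $\theta=1/\mathcal I$ this follows from (10), and for $\theta=0$ it is trivial. For an optimized $\theta>0$ it holds because the derivative of $t\mapsto V(z+ts)$ at $\theta$, namely $2(\theta|\Pi s|^2-g)$, is nonpositive.

By (8), the claim gives $V^\ell-V^{\ell+1}\ge\theta g$. With (10) we obtain

$$\|d-\theta s\|^2\le\|d\|^2-\theta(2-\theta)\|s\|^2+2\mathcal I\theta g\le\|d\|^2+2\mathcal I(V^\ell-V^{\ell+1}).$$

Thus $W_\ell:=\|z^\ell-z^\sharp\|^2+2\mathcal Ie_\ell$ is nonincreasing for every minimizer $z^\sharp$. Since $D$ is compact, $(z^\ell)$ has an accumulation point, and by Theorem IV.2 this point is a minimizer. Take it as $z^\sharp$. Then $W_\ell\to0$ along a subsequence, and hence along the whole sequence. ■

### D. Comparison to Earlier Proofs

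*a) Limit point arguments:* The proof in [8] has four parts:

1. a descent lemma, including its equality case;
2. a directional derivative argument that excludes nonoptimal fixed points;
3. continuous dependence of the local minimizers on their parameters;
4. a contradiction near an accumulation point.

In our proof, descent is the case $\tau=0$ of (7). The same inequality with $\tau>0$ replaces the equality case and parts 2–4.

Theorem IV.2 can also be derived from general theory. The point $z_i^{\star\ell}$ is the projection of $z_i+\mathcal Ir$ onto $D_i$, so Algorithm 1 is a gradient projection method with a line search, whose limit points are stationary [13, Section 2.3]. That route moves the work into the convergence theorem for feasible direction methods, which needs its own subsequence argument and a verification that the directions are gradient related.

*b) Rate estimates for fixed step sizes:* The fixed-step variant is an instance of diagonal quadratic approximation [3, Algorithm 2] and of the method of Necoara and Clipici [5]. Its convergence thus follows from [5, Theorem 1]. That proof combines the local variational inequalities, a block descent lemma, Jensen's inequality, the gradient inequality, and a telescoping distance estimate. The distance estimate uses the value $\theta=1/\mathcal I$, so the line search requires a further argument. By contrast, (7) asks only that $z^{\ell+1}\in D$ cost no more than the damped point.

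*c) Comparison along a segment:* Park [6, Lemmas 4.5 and 4.6] represents a damped parallel step as the minimizer of a linearized cost plus an auxiliary functional. He bounds this functional from below and from above, and then argues as in [9]. Lemma IV.1 is an exact counterpart of these steps for the cost (4): the discrepancy between the local costs and the global cost is a variance, so both bounds can be read off and no linearization is needed.

A recursion of the form (7) also underlies the randomized block Frank–Wolfe method [11]. Transferring that analysis to Algorithm 1 takes Jensen's inequality, a curvature estimate for each block, and a bound on the error by the linearization gap. The analyses in [5], [6], [11], and [13] cover more general costs than ours. The saving here comes from the form of (4), which is the cost treated in [8, Theorem IV.5].

## V. Conclusion

The convergence theorem of Braun et al. follows from the bias–variance decomposition and a comparison with a short step toward an optimal schedule. Brief additional arguments give convergence of the schedules and, for the optimized step size and bounded rate limits, an error bound that does not grow with the number of households. Like the original theorem, these results concern a single sampling instant and make no claim about closed-loop performance.

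## References

[1] D. P. Bertsekas and J. N. Tsitsiklis. *Parallel and Distributed Computation: Numerical Methods*. Prentice Hall, 1989.

[2] J. M. Mulvey and A. Ruszczyński. A diagonal quadratic approximation method for large scale linear programs. *Operations Research Letters*, 12(4):205–215, 1992.

[3] R. Tappenden, P. Richtárik, and B. Büke. Separable approximations and decomposition methods for the augmented Lagrangian. arXiv:1308.6774, 2013.

[4] B. T. Stewart, A. N. Venkat, J. B. Rawlings, S. J. Wright, and G. Pannocchia. Cooperative distributed model predictive control. *Systems & Control Letters*, 59(8):460–469, 2010.

[5] I. Necoara and D. Clipici. Efficient parallel coordinate descent algorithm for convex optimization problems with separable constraints: application to distributed MPC. arXiv:1302.3092, 2013.

[6] J. Park. Additive Schwarz methods for convex optimization as gradient methods. arXiv:1912.03617, 2019.

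[7] L. Deori, K. Margellos, and M. Prandini. Regularized Jacobi iteration for decentralized convex optimization with separable constraints. arXiv:1604.07814, 2016.

[8] P. Braun, L. Grüne, C. M. Kellett, S. R. Weller, and K. Worthmann. A distributed optimization algorithm for the predictive control of smart grids. Preprint, University of Bayreuth, 2015. Journal version: *IEEE Transactions on Automatic Control*, 61(12):3898–3911, 2016. All citations refer to the preprint.

[9] Yu. Nesterov. Gradient methods for minimizing composite functions. *Mathematical Programming*, 140(1):125–161, 2013.

[10] M. Frank and P. Wolfe. An algorithm for quadratic programming. *Naval Research Logistics Quarterly*, 3:95–110, 1956.

[11] S. Lacoste-Julien, M. Jaggi, M. Schmidt, and P. Pletscher. Block-coordinate Frank-Wolfe optimization for structural SVMs. In *Proc. International Conference on Machine Learning*, 2013. arXiv:1207.4747.

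[12] A. N. Iusem. On the convergence properties of the projected gradient method for convex optimization. *Computational and Applied Mathematics*, 22(1):37–52, 2003.

[13] D. P. Bertsekas. *Nonlinear Programming*. Athena Scientific, 2nd edition, 1999.
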